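# Learning Exercise Policies for American Options from One Record of Independent Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The holder of an American option usually has a single price history to learn from, covering only a few option lifetimes. We show that this can be enough. Suppose that the daily returns of $d$ assets are independent with a common unknown law that is bounded, nondegenerate and has a small risk premium. For any path-dependent payoff that is Lipschitz in the log-prices, we construct a price and an exercise policy from $n$ past returns. Under the minimal martingale measure, the pricing error and the expected loss of the policy are $O(n^{-1/2}\log^3(nT))$. Here $T$ is the number of days to maturity, and the lifetime volatility scale and a conditioning constant are held fixed. The exponent of $n$ does not depend on $d$, no parametric model or basis functions are used, and the record may be much shorter than the option's life. We prove that the rate is optimal up to the logarithm. The guarantee concerns data, not running time. Its proof rests on a new inequality: for any random walk with bounded, centred steps, daily hedging replicates every Lipschitz American option to within $O(\log^2(2dT))$ step sizes in root mean square.

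## 1 Introduction

An *American option* lets its holder choose the date on which a payoff is collected. An *exercise policy* makes this choice from the prices seen so far, and the value of the best policy is the price of the option. When the law of the prices is known, finding this policy is a computational problem. In practice the law has to be inferred, and the market supplies only one trajectory.

Li, Szepesvári and Schuurmans (2009) examined two responses. One is to fit a parametric model and simulate it. The other is to cut the record into overlapping windows, each as long as the option's life. For annual options they had 751 prices, or about three disjoint windows. Their finite-time bound counts independent trajectories, so it says little about such data. This raises a basic question: is the accuracy of a learned policy limited by the number $n/T$ of lifetimes in the record, or by the number $n$ of days?

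Our first contribution answers this question for independent, identically distributed returns that are bounded and nondegenerate and have a small risk premium. For payoffs that are Lipschitz in the log-prices, the number of days is what counts. A reweighted historical simulation attains the rate $n^{-1/2}$ up to logarithms, for both the fair price and the policy, and no method attains a better rate. In contrast, maximizing the *real-world* expected payoff can be no more accurate than $\sqrt{T/n}$ when $n\ge T$.

Our second contribution is the structural fact behind this result. Every random walk market with bounded, centred steps is almost complete for Lipschitz payoffs, in any dimension and without a density. The part of a payoff that can be hedged does not have to be estimated, and we show that the remainder is very small.

Several lines of work bear on the question. Goel et al. (2017) bound the number of full trajectories needed for policy search, which requires $n\gg T$ here. Kohler and Walk (2013) prove consistency from one stationary ergodic record, without a rate. Stability under adapted couplings (Backhoff-Veraguas et al. 2020) can be applied to the recentred empirical law of the returns. This avoids the horizon, but inherits the empirical quadratic Wasserstein rate, which is $n^{-1/4}$ in the worst case for one asset and $n^{-1/d}$ for $d>4$ (Fournier and Guillin 2015). A fitted geometric Brownian motion has a bias that does not vanish with $n$; see Kifer (2006) for bounds on this kind of error and Rigby et al. (2026) for a numerical study of model risk in exercise. Closest in spirit is the work of Russo et al. (2021), who learn to stop from far fewer samples than the horizon. In their problem the rewards themselves are independent and the law is parametric.

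Reweighting historical returns into a martingale law goes back to Stutzer (1996), and Alcock and Carmichael (2008) applied it to American options. Hedging as a means of variance reduction appears in Potters et al. (2001). Hedging errors of order $T^{-1/2}$ are classical for diffusions and regular payoffs of the terminal price (Bertsimas et al. 2000; Gobet and Temam 2001). We know of no earlier result that gives the learning rate or the hedging inequality proved here.

We describe the market first, then the learning problem and the algorithm. We then state and discuss the results. All proofs are in the Appendix.

## 2 Markets with independent returns

We write $|\cdot|$ for the Euclidean (or Hilbert–Schmidt) norm, and $\mu f$ for $\int f\,d\mu$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

The discounted prices of $d$ assets evolve by $S_{t,i}=S_{t-1,i}(1+\xi_{t,i})$. The returns $\xi_t\in\mathbb R^d$ are independent with unknown law $\mu$, mean $\theta$ and covariance $\Sigma$. Let $\chi=\log(1+\xi)$, taken coordinatewise, and let $\vartheta=\Sigma^{-1/2}\theta$.

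**Assumption 1.** For known numbers $0<b\le 1/2$ and $\kappa$:

1. $|\xi|\le b$ almost surely;
2. the covariance matrices of $\xi$ and of $\chi$ are at least $(b^2/\kappa)I$;
3. $|\vartheta|\le\min\{T^{-1/2},\,(16\sqrt\kappa)^{-1}\}$.

Taking traces shows that $\kappa\ge d$. The bound $|\vartheta|\le T^{-1/2}$ says that the Sharpe ratio over the option's life is at most one. We call
$$v=b\sqrt T$$
the *lifetime volatility scale*. It stays constant when a fixed maturity is divided into more dates under the usual diffusive scaling.

Fair values are computed under the minimal martingale measure (Föllmer and Schweizer 1991). Under this measure the returns are independent with law
$$\mu^*(d\xi)=\bigl(1-\theta^{\mathsf T}\Sigma^{-1}(\xi-\theta)\bigr)\,\mu(d\xi).$$
The density lies in $[7/8,9/8]$, and $\mu^*$ has mean zero. If $\theta=0$, then $\mu^*=\mu$. We write $\mathbb E^*$ for expectation under this measure.

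## 3 Learning exercise policies from one record

Exercise at date $t\in\{0,\dots,T\}$ pays the discounted amount $g_t$, a known function of the log-prices $x_s=\chi_1+\dots+\chi_s$, $s\le t$. We call the payoff *Lipschitz* if, for every $t$,
$$|g_t(x)-g_t(x')|\le\max_{s\le t}\,\max_{i\le d}\,|x_{s,i}-x'_{s,i}|. \tag{1}$$
No regularity in $t$ is required. With the strike as the unit of money and a nonnegative interest rate, this covers plain, Asian, basket and fixed-strike lookback puts.

The value $V_t$ and the continuation value $Q_t$ are the functions of the history given by
$$V_T=g_T,\qquad Q_{t-1}=\mu^*V_t,\qquad V_{t-1}=\max(g_{t-1},Q_{t-1}), \tag{2}$$
where $\mu^*$ integrates out the return of day $t$. We put $a_t=V_t-Q_t\ge0$.

The learner sees $n$ past returns drawn from $\mu$ and outputs a price and a stopping rule $\hat\tau$. The *loss* of the rule is $V_0-\mathbb E^*g_{\hat\tau}$, evaluated on future returns that are independent of the record.

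## 4 Algorithm

### 4.1 Reweighting a batch

Split a batch of $2k$ returns into halves $A$ and $B$. Let $\bar\xi_A$ and $\Sigma_A$ be the empirical mean and covariance of $A$, normalized by $k$. Give $\xi_i$, $i\in A$, the weight
$$p_i=\frac1{2k}\Bigl(1-\bar\xi_B^{\mathsf T}\Sigma_A^{-1}(\xi_i-\bar\xi_A)\Bigr). \tag{3}$$
Define the weights on $B$ by exchanging the roles of the halves. The weights sum to one, and
$$\sum_ip_i\xi_i=\tfrac12(\bar\xi_A-\bar\xi_B)+\tfrac12(\bar\xi_B-\bar\xi_A)=0.$$
The *reweighted batch* is the law $\zeta$ that puts mass $p_i$ on $\xi_i$. If an empirical covariance is singular or a weight is negative, we use uniform weights instead.

Correcting each half with the mean of the other is the sample-splitting device for control variates (Avramidis and Wilson 1993). Here it prevents a bias from accumulating over the dates.

### 4.2 The simulator and the policy

Let $\ell=\log(2nT)$ and $k_0=\lceil C_0\kappa\ell\rceil$. The simulator draws the return of day $t$ from a law $\zeta_t$ chosen as follows.

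- **Long record.** If $k=\lfloor n/(2T)\rfloor\ge k_0$, form $T$ disjoint batches of size $2k$, and let $\zeta_t$ be the $t$th reweighted batch.
- **Short record.** Otherwise, form one batch with $k=\lfloor n/2\rfloor$, and use its reweighted law at every date.

Let $\hat V_t$ and $\hat Q_t$ solve (2) with $\zeta_t$ in place of $\mu^*$. Given a tolerance $\varepsilon$, the policy is
$$\hat\tau=\min\{t:\ g_t\ge\hat V_t-\varepsilon\}.$$

## 5 Theoretical results

**Theorem 1 (Performance of the learned price and policy).** *There are universal constants $C_0,C_1$ with the following property. Let Assumption 1 hold, let the payoff be Lipschitz, and let $n\ge2k_0$. Run the algorithm with*
$$\varepsilon=C_1\,v(1+v)\,\sqrt{\frac\kappa n}\;\log^3(2nT).$$
*Then $|\hat V_0-V_0|\le\varepsilon$ with probability at least $1-(2nT)^{-3}$, and the expected loss of $\hat\tau$ is at most $3\varepsilon$.*

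For fixed $v$, the number of dates enters only through the logarithm. The number of assets enters through $v$ and $\kappa$, and leaves the exponent of $n$ unchanged. There is no approximation error, although the law of the returns is not restricted to any parametric family.

The next result shows that the factor $v(1+v)/\sqrt n$ is necessary. It also shows that the choice of the fair value as the objective matters.

**Theorem 2 (Lower bounds).** *Let $d=1$, $\kappa=2$, and let $n$, $T$ and $b\le1/2$ be arbitrary.*

*(a) There is a Lipschitz payoff such that every learner has expected loss at least $c\,v(1+v)/\sqrt n$ under some law satisfying Assumption 1. The same holds for the expected pricing error.*

*(b) If values and losses are measured under $\mu$ instead of $\mu^*$, the same statements hold with the bound $c\,v\min\{1,\sqrt{T/n}\}$.*

Thus real-world payoff, the test criterion in the real-data experiments of Li et al. (2009), requires many lifetimes of data in the worst case, while fair value does not.

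Theorem 1 follows from two results about random walks. In both, the path is $x_t=\eta_1+\dots+\eta_t$, where the steps are independent with a common mean-zero law $\nu$ on the unit ball of $\mathbb R^d$. The payoff satisfies (1), and $V_t,Q_t,a_t$ are defined by (2) with $\nu$ in place of $\mu^*$.

**Theorem 3 (Hedging inequality).** *Let $K=C\log^2(2dT)$. There are functions of the history $\delta_t\in\mathbb R^d$ and $\Phi_t\in[0,K^2]$, with $\|\delta_t\|_1\le1$, such that at every history*
$$\nu\bigl(V_t-Q_{t-1}-\delta_{t-1}\cdot\eta_t\bigr)^2\le K a_{t-1}+\Phi_{t-1}-\nu\Phi_t. \tag{4}$$
*In particular, for $\tau=\min\{t:V_t=g_t\}$,*
$$\mathbb E\Bigl(g_\tau-V_0-\sum_{t=1}^{\tau}\delta_{t-1}\cdot\eta_t\Bigr)^2\le K^2.$$

The unhedged payoff may have variance of order $T$. Hedging reduces this to a power of $\log(2dT)$, even for lattice or degenerate steps.

For the second result let $\Lambda(\eta)=(\eta^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Lambda(\eta),\Lambda(\eta')\rangle=e^{\eta\cdot\eta'}$. On the unit ball, $\Lambda$ is bounded by $\sqrt e$ and is $\sqrt{2e}$-Lipschitz. Put
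$$\Delta(\nu,\nu')=|\nu\Lambda-\nu'\Lambda|.$$

**Theorem 4 (Sensitivity to the law of the steps).** *Let $\nu$ and $\nu'$ be mean-zero laws on the unit ball with covariances at least $I/\kappa$. For every $T$, every Lipschitz payoff and every history, the corresponding values satisfy*
$$|V_t-V'_t|\le C\log^2(2dT)\bigl(1+\sqrt{\kappa T}\,\Delta(\nu,\nu')\bigr).$$

These results are used as follows. A reweighted batch integrates affine functions exactly, so its error on a value function depends only on the hedging residual. For a long record the dates have independent errors, and Theorem 3 bounds their total variance. For a short record the same error recurs every day, and Theorem 4 controls its effect.

To prove Theorems 3 and 4, we write the whole history as a martingale in a Euclidean space on which the payoff remains Lipschitz. For this we use the binary-tree representation of partial sums familiar from differential privacy (Dwork et al. 2010; Chan et al. 2011). We then average over shifted copies of the problem, in the spirit of Krylov (2000). The gradient of the averaged value is bounded and is a martingale apart from a term caused by exercise. Its quadratic variation turns out to control the second derivatives of the averaged value, and hence the hedging error.

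## 6 Conclusions

Under Assumption 1, a record of $n$ daily returns determines the fair price and an exercise policy for a Lipschitz American option at the rate $n^{-1/2}$, up to logarithms. This holds even when the record contains no complete option lifetime.

The result has limits. It does not cover dependent returns such as GARCH, unbounded returns, or uncapped calls. We have not shown that the dependence on $\kappa$ or the power of the logarithm is optimal. Finally, solving the simulator exactly may take time exponential in $T$ for a general path-dependent payoff. An approximate solver, such as least-squares policy iteration, would add its own error.

## Appendix

### A.1 Lifting and smoothing

In A.1–A.3 we work in the random walk setting. Put $q=\lceil25\log(2dT)\rceil$ and $h=\lceil\log_2T\rceil+1\le q$.

Let $\mathcal D$ be the family of dyadic subintervals of $\{1,\dots,2^{h-1}\}$. Let $u_t\in\mathbb R^{\mathcal D}$ be $h^{-1/2}$ times the indicator of the $h$ intervals containing $t$. Let $w_s$ be $h^{1/2}$ times the indicator of a partition of $\{1,\dots,s\}$ into at most $h$ dyadic intervals. Then
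$$|u_t|=1,\qquad |w_s|\le q,\qquad u_t\cdot w_s=\mathbb I_{\{t\le s\}}.$$

On the space $\mathbb H=\mathbb R^{d\times\mathcal D}$ define
$$\|z\|_*=\max_{s\le T}\|zw_s\|_\infty\le q|z|.$$
Represent a history of length $t$ by $z=\sum_{s\le t}\eta_su_s^{\mathsf T}$, so that $x_s=zw_s$ for $s\le t$. Extend the payoffs to all of $\mathbb H$ by $g_t(z)=g_t(zw_1,\dots,zw_t)$. Extend $V_t,Q_t,a_t$ by (2), using the operator
$$P_tf(z)=\int f(z+\eta u_t^{\mathsf T})\,\nu(d\eta).$$
By induction, $V_t$ and $Q_t$ are 1-Lipschitz for $\|\cdot\|_*$, and therefore $q$-Lipschitz for $|\cdot|$.

Fix $R\ge2\sqrt q$, so that in particular $R\ge8$. Let $G$ be standard Gaussian in $\mathbb H$, and let $Hf(z)=\mathbb Ef(z+RG)$. The operators $H$, $P_t$ and $\nabla$ commute. Define
$$F_t=HV_t,\qquad W_t=HF_t,\qquad \Psi_t=H\bigl(|\nabla F_t|^2\bigr),\qquad \bar a_t=HHa_t.$$
Since $\mathbb E\|G\|_*\le q\sqrt{2\log(2dT)}$, we have
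$$|W_t-V_t|\le Rq^{3/2},\qquad 0\le\Psi_t\le q^2,\qquad W_{t-1}-P_tW_t=\bar a_{t-1}. \tag{5}$$

Fix $t$ and $z$, and write $y=\eta u_t^{\mathsf T}$, so that $|y|\le1$. Put
$$\|\varphi\|^2=\mathbb E|\varphi(z+RG)|^2,\qquad \Gamma(f)^2=\int\|\partial_y\nabla f\|^2\,\nu(d\eta),\qquad \Gamma=\Gamma(F_t).$$

**Lemma 5.** *The function $\varphi=\nabla F_t$ satisfies*
$$\|\varphi(\cdot+y)-\varphi-\partial_y\varphi\|\le0.3\,\|\partial_y\varphi\|+q/T, \tag{6}$$
$$\|\nabla\partial_y\varphi\|\le(\sqrt q/R)\,\|\partial_y\varphi\|+q/T. \tag{7}$$

*Proof.* Expand $\varphi=\sum_i\varphi_i$ into Hermite components for the law of $z+RG$. With $\psi(x)=\nabla V_t(z+\sqrt2Rx)$ we have
$$\varphi(z+Rx)=\mathbb E\,\psi\bigl((x+G)/\sqrt2\bigr).$$
Since $|\psi|\le q$, Mehler's formula gives $\|\varphi_i\|\le2^{-i/2}q$. Differentiation lowers the Hermite degree by one, and $\|\nabla\varphi_i\|=(\sqrt i/R)\|\varphi_i\|$.

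Let $\varphi^\circ=\sum_{i\le q}\varphi_i$. By orthogonality, $\|\partial_y\varphi^\circ\|\le\|\partial_y\varphi\|$. On polynomials of degree at most $q$, both $\nabla$ and $\partial_y$ have norm at most $\sqrt q/R\le1/2$. This gives the first term of (7). By Taylor's formula, the contribution of $\varphi^\circ$ to (6) is at most
$$\sum_{j\ge2}\frac{2^{1-j}}{j!}\,\|\partial_y\varphi\|\le0.3\,\|\partial_y\varphi\|.$$

A component with $i>q$ contributes at most $e^{\sqrt i/R}\|\varphi_i\|$ to (6), and at most $iR^{-2}\|\varphi_i\|$ to (7). Both are at most $e^{i/8}2^{-i/2}q\le e^{-i/5}q$. The series therefore converge absolutely, and their tails are at most $5qe^{-q/5}\le q/T$. ∎

**Lemma 6.** *With $\beta=R/(20q^{3/2})$, at the point $z$,*
$$\Gamma^2\le5(P_t\Psi_t-\Psi_{t-1})+\bar a_{t-1}/\beta+Cq^2/T.$$

*Proof.* Again let $\varphi=\nabla F_t$, and put
$$\mathcal V=\int\|\varphi(\cdot+y)-P_t\varphi\|^2\,\nu(d\eta).$$
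The term $\partial_y\varphi$ has $\nu$-mean zero, and centring does not increase an $L^2$ norm. Hence (6) gives $\sqrt{\mathcal V}\ge0.7\,\Gamma-q/T$, and so
$$\Gamma^2\le5\mathcal V+5q^2/T^2.$$
Moreover, $P_t\varphi=\nabla F_{t-1}-\nabla Ha_{t-1}$ and $|\nabla F_{t-1}|\le q$. Therefore
$$\mathcal V=P_t\Psi_t-H\bigl(|P_t\varphi|^2\bigr)\le P_t\Psi_t-\Psi_{t-1}+2q\,H|\nabla Ha_{t-1}|.$$

It remains to bound $\nabla Ha$, where $a=a_{t-1}$ is nonnegative and $2q$-Lipschitz. Take any point $z'$ and unit vector $e$, and put $N=\langle G,e\rangle$. The Gaussian Poincaré inequality bounds the $L^2$ norm of $a(z'+RG)$ by $Ha(z')+2qR$. The $L^2$ norm of $(N-\sqrt q)^+$ is at most $e^{-q/4}$. Hence
$$R\,\partial_eHa(z')=\mathbb E[a(z'+RG)N]\le\sqrt q\,Ha(z')+\bigl(Ha(z')+2qR\bigr)e^{-q/4}.$$
Thus $|\nabla Ha|\le(2\sqrt q/R)Ha+2q/T$ everywhere. Substituting this bound proves the lemma. ∎

**Lemma 7.** *Let $f$ be smooth with bounded gradient and Hessian, and put*
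$$\rho(\eta)=Hf(z+y)-Hf(z)-\langle\nabla Hf(z),y\rangle.$$

*(a) $\nu\rho^2\le\Gamma(f)^2$.*

*(b) Suppose that $\nu$ has covariance at least $I/\kappa$. If $P'_t$ is the operator of another mean-zero law $\nu'$ on the unit ball, then*
$$|(P'_t-P_t)Hf(z)|\le\sqrt\kappa\,\Delta(\nu,\nu')\,\Gamma(f).$$

*Proof.* Let $L_{s,\eta}=\exp\bigl(s\,\eta\cdot Gu_t/R-s^2|\eta|^2/(2R^2)\bigr)$. Then
$$\mathbb E\,L_{s,\eta}L_{s,\eta'}=e^{s^2\eta\cdot\eta'/R^2}.$$
Taylor's formula and a Gaussian change of measure give
$$\rho(\eta)=\int_0^1(1-s)\,\mathbb E\bigl[\partial_y^2f(z+RG)\,L_{s,\eta}\bigr]\,ds. \tag{8}$$
Since $|\partial_y^2f|\le|\partial_y\nabla f|$, part (a) follows from the Cauchy–Schwarz inequality.

For (b), both laws have mean zero, so $(P'_t-P_t)Hf(z)=(\nu'-\nu)\rho$. Write $\partial_y^2f(z+RG)=\langle J,\eta\eta^{\mathsf T}\rangle$, where the random $d\times d$ matrix $J$ is given by $J\eta=(\partial_y\nabla f)(z+RG)\,u_t$. Then
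$$\mathbb E|J|^2\le\kappa\,\mathbb E\int|J\eta|^2\,\nu(d\eta)\le\kappa\,\Gamma(f)^2.$$
With $m_j=(\nu'-\nu)\eta^{\otimes j}$ we also have
$$\mathbb E\,\bigl|(\nu'-\nu)(\eta\eta^{\mathsf T}L_{s,\eta})\bigr|^2=\sum_{j\ge0}\frac{(s/R)^{2j}}{j!}|m_{j+2}|^2\le2\Delta(\nu,\nu')^2,$$
because $(j+1)(j+2)R^{-2j}\le2$. Integrate (8) against $\nu'-\nu$ and apply the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 3

Take $R=2\sqrt q$, so that $1/\beta=10q$. Let $\delta_{t-1}(z)=\nabla W_t(z)u_t$. Since $W_t$ is 1-Lipschitz for $\|\cdot\|_*$ and $\|\eta u_t^{\mathsf T}\|_*=\|\eta\|_\infty$, we have $\|\delta_{t-1}\|_1\le1$.

Put $D_t=V_t-W_t$. By (5),
$$|D_t|\le2q^2,\qquad P_tD_t-D_{t-1}=\bar a_{t-1}-a_{t-1}. \tag{9}$$
The residual in (4) is the sum of the centred Taylor remainder of $W_t$ and the centred value of $D_t(z+y)$. By Lemma 7(a), its mean square is at most
$$2\Gamma^2+2\bigl(P_tD_t^2-(P_tD_t)^2\bigr).$$
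By (9), $(P_tD_t)^2\ge D_{t-1}^2-4q^2(\bar a_{t-1}+a_{t-1})$. With Lemma 6, the mean square is therefore at most
$$10(P_t\Psi_t-\Psi_{t-1})+2(P_tD_t^2-D_{t-1}^2)+(20q+8q^2)\,\bar a_{t-1}+8q^2a_{t-1}+Cq^2/T.$$
Eliminate $\bar a_{t-1}$ using (9). The result is at most $Cq^2a_{t-1}+P_t\Xi_t-\Xi_{t-1}$, where
$$\Xi_t=10\Psi_t+2D_t^2+(20q+8q^2)D_t+Cq^2t/T.$$
Since $|\Xi_t|\le C'q^4$ for a universal $C'$, inequality (4) holds with $\Phi_t=C'q^4-\Xi_t$.

For $t\le\tau$ we have $a_{t-1}=0$ and $Q_{t-1}=V_{t-1}$. The hedging error is thus the sum of the residuals up to $\tau$, and these are martingale differences. Summing (4) bounds its second moment by $\Phi_0-\mathbb E\Phi_\tau\le K^2$. ∎

### A.3 Proof of Theorem 4

Put $\alpha=\sqrt\kappa\,\Delta(\nu,\nu')$. By Doob's inequality, both values are within $2\sqrt T$ of the value obtained when all future steps are zero. We may therefore assume $\alpha\le1$. By symmetry it suffices to bound $V'_t-V_t$ from above.

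Take $R=2\sqrt q\,(1+\alpha\sqrt T)$. Lemma 7(b) and (5) give
$$P'_tW_t-W_{t-1}\le-\bar a_{t-1}+\alpha\Gamma. \tag{10}$$

Next let $f=|\nabla F_t|^2$, so that $\Psi_t=Hf$. The operator norm of $\nabla^2F_t$ is at most $q/R$, so
$$|\partial_y\nabla f|\le2q\,|\nabla\partial_y\nabla F_t|+(2q/R)\,|\partial_y\nabla F_t|.$$
By (7),
$$\Gamma(f)\le\frac{4q^{3/2}}{R}\,\Gamma+\frac{2q^2}T=\frac{\Gamma}{5\beta}+\frac{2q^2}T.$$
Use Lemma 7(b) to replace $P_t\Psi_t$ by $P'_t\Psi_t$ in Lemma 6, and multiply by $\beta$:
$$\beta\Gamma^2\le5\beta(P'_t\Psi_t-\Psi_{t-1})+\bar a_{t-1}+\alpha\Gamma+C\beta q^2/T. \tag{11}$$

Let $U_t=W_t-5\beta\Psi_t$. When (10) and (11) are added, the terms $\bar a_{t-1}$ cancel, and we obtain
$$P'_tU_t-U_{t-1}\le2\alpha\Gamma-\beta\Gamma^2+C\beta q^2/T\le\omega,\qquad\omega=\alpha^2/\beta+C\beta q^2/T.$$
Also $|U_t-V_t|\le2Rq^{3/2}$. Hence $U_t+2Rq^{3/2}+(T-t)\omega$ is a supermartingale under $\nu'$ that dominates $g_t$. By backward induction it dominates $V'_t$. Thus
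$$V'_t-V_t\le4Rq^{3/2}+T\omega\le Cq^2(1+\alpha\sqrt T).\qquad∎$$

### A.4 The reweighted batch

We return to the market. For a real function $f$ of one return, let
$$r(f)=\min_{\alpha\in\mathbb R,\ \delta\in\mathbb R^d}\mu^*(f-\alpha-\delta\cdot\xi)^2.$$

**Lemma 8.** *Let $C_0$ be large enough, and let $\zeta$ be a reweighted batch with $k_0\le k\le n/2$.*

*(a) With probability at least $1-e^{-5\ell}$, we have $\zeta\xi=0$ and the covariance of $\chi$ under $\zeta$ is at least $b^2I/(8\kappa)$.*

*(b) If $f$ takes values in a Hilbert space and $|f|\le M$, then $|\zeta f-\mu^*f|\le CM\sqrt{\ell/k}$ with probability at least $1-e^{-5\ell}$.*

*(c) If $f$ is real, $|f|\le M$ and $|\lambda|M\le c\sqrt{k/(\kappa\ell)}$, then*
$$\mathbb E\,e^{\lambda(\zeta f-\mu^*f)}\le\exp\bigl(C\lambda^2\kappa\,r(f)/k+C/T\bigr).$$

*Proof.* We use two standard inequalities for $k$ independent, identically distributed vectors of norm at most $m$.

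- If they are centred, lie in a Hilbert space and have second moment at most $\sigma^2$, their mean has norm at most $C(\sigma\sqrt{s/k}+ms/k)$ with probability at least $1-2e^{-s}$ (Pinelis and Sakhanenko 1986). We call this Bernstein's inequality.
- If they lie in $\mathbb R^d$ and have second-moment matrix $I$, their empirical second-moment matrix is at least $\frac34I$ with probability at least $1-de^{-k/(32m^2)}$ (Tropp 2012).

Let $X=\Sigma^{-1/2}(\xi-\theta)$, so that $|X|\le2\sqrt\kappa$. Let $M_A$ be the empirical covariance of $X$ on $A$. Then (3) reads
$$2kp_i=1-(\bar X_B+\vartheta)\cdot y_i,\qquad y_i=M_A^{-1}(X_i-\bar X_A).$$
Fix $s\in[\ell,\,5k/(C_0\kappa)]$, a range that contains $5\ell$. Since $d\le\kappa\le n\le e^s$, union bounds over $Cn$ events change only the constants below.

*The good event.* Let $\mathcal E$ be the event that all $p_i\ge1/(8k)$ and that, on both halves, the empirical covariances of $\xi$ and $\chi$ are at least half of the true ones. The covariance conditions follow from the two inequalities applied to the standardized variables, whose norms are at most $4\sqrt\kappa$.

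When $M_A\succeq I/2$, we have $|y_i|\le8\sqrt\kappa$ and hence $|\vartheta\cdot y_i|\le1/2$. Conditionally on $A$, Bernstein's inequality gives
$$|\bar X_B\cdot y_i|\le C\bigl(\sqrt{\kappa s/k}+\kappa s/k\bigr)\le1/4.$$
So $\mathbb P(\mathcal E^c)\le e^{-s}/2$ when $C_0$ is large. This proves (a).

*The error.* By scaling, take $M=1$. Let $\rho$ be the residual of the $L^2(\mu)$ projection of $f$ on the affine functions of $\xi$, and let $r_0=\mu|\rho|^2\le1$. Then $|\rho|\le4\sqrt\kappa$. The density of $\mu^*$ is affine, so $\mu^*\rho=0$.

On $\mathcal E$, the laws $\zeta$ and $\mu^*$ agree on affine functions. Hence $Z=\zeta f-\mu^*f$ coincides on $\mathcal E$ with
$$Y=\tfrac12\bigl(\bar\rho_A+\bar\rho_B-(\bar X_B+\vartheta)\cdot c_A-(\bar X_A+\vartheta)\cdot c_B\bigr),$$
where
$$c_A=\mathbb I_{\{M_A\succeq I/2\}}\,M_A^{-1}\bigl(\overline{X\otimes\rho}_A-\bar X_A\otimes\bar\rho_A\bigr).$$
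Both $\rho$ and $X\otimes\rho$ are centred under $\mu$. Bernstein's inequality gives, in turn,
$$|\bar\rho_A|\le C\sqrt{s/k},\qquad|c_A|\le C\sqrt{\kappa s/k}\le C,\qquad|\bar X_B\cdot c_A|\le C\sqrt{s/k},$$
where the last bound is obtained conditionally on $A$. The same bounds hold with the halves exchanged. Since $|\vartheta|\sqrt\kappa\le1$, we conclude that
$$\mathbb P\bigl(|Z|>C\sqrt{s/k}\bigr)\le e^{-s}. \tag{12}$$
This proves (b).

*The exponential moment.* Directly from the definition, $\mathbb E|c_A|^2\le C\kappa r_0/k$. The vector $\bar X_B$ is centred, has covariance $I/k$, and is independent of $c_A$. Hence
$$|\mathbb EY|\le C|\vartheta|\sqrt{\kappa r_0/k},\qquad\mathbb EY^2\le Cr_0/k.$$

Since $|Z|\le2$ always, (12) implies $\mathbb P(|Z|>C\sqrt{\kappa s/k})\le e^{-s}$ for *every* $s\ge\ell$. For $\lambda$ as in (c) with $c$ small, it follows that $\mathbb P(|\lambda Z|>x)\le e^{-2\ell x^2}$ for all $x\ge1$. In particular, $\mathbb Ee^{2|\lambda Z|}\le C$.

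The event $\mathcal E^c\cup\{|\lambda Z|>1\}$ has probability at most $2e^{-2\ell}$. By the Cauchy–Schwarz inequality, it contributes at most $Ce^{-\ell}\le C/T$ to $\mathbb Ee^{\lambda Z}$. Off this event, $e^{\lambda Z}\le1+\lambda Y+\lambda^2Y^2$, and the right side is always positive. Therefore
$$\mathbb Ee^{\lambda Z}\le1+C|\lambda||\vartheta|\sqrt{\kappa r_0/k}+C\lambda^2r_0/k+C/T.$$
Part (c) follows from $2xx'\le x^2+x'^2$, together with $|\vartheta|^2\le1/T$ and $r_0\le\frac87r(f)$. ∎

### A.5 Proof of Theorem 1

We show that for each date $t$ and each fixed history,
$$\mathbb P\bigl(|\hat V_t-V_t|>\varepsilon\bigr)\le(2nT)^{-3}. \tag{13}$$
Let $\eta=(\chi-\mu^*\chi)/(4b)$, and let $\nu$ be its law under $\mu^*$. Since $|\chi|\le2b$, this is a mean-zero law on the unit ball. Until the last step, we measure money in units of $4b$. The payoff then satisfies (1) as a function of the walk with steps $\eta$. We will also use $|\chi-\xi|\le b^2$ and $d\le n$.

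**Step 1: a long record.** Replace $\delta_{t-1}\cdot\eta$ in (4) by $\delta_{t-1}\cdot\xi/(4b)$. Since $\|\delta_{t-1}\|_1\le1$, the difference between the two has mean square at most $b^2=v^2/T$. Double $\Phi_t$ and add $2v^2(T-t)/T$ to it. With $K=C(\ell^2+v)$, we obtain functions $\Phi_t\in[0,K^2]$ such that
$$r(V_t)\le Ka_{t-1}+\Phi_{t-1}-\mu^*\Phi_t.$$
Here and below, $r$ and variances refer to the return of day $t$ under $\mu^*$.

Let $\Omega_t=2\Phi_t-\Phi_t^2/(2K^2)$, which lies in $[0,2K^2]$. This quadratic has slope between 1 and 2 on $[0,K^2]$, so
$$\Omega_{t-1}-\mu^*\Omega_t\ge r(V_t)-2Ka_{t-1}+\frac{\operatorname{Var}(\Phi_t)}{2K^2}.$$
Put $\gamma=\sqrt{\kappa/k}/K\le1/(3K)$ and $U_t^\pm=V_t\pm\gamma\Omega_t$. Then
$$r(U^\pm_t)\le2r(V_t)+8\gamma^2\operatorname{Var}(\Phi_t)\le2\bigl(\Omega_{t-1}-\mu^*\Omega_t+2Ka_{t-1}\bigr).$$
Since $2\gamma K\le1$, it follows that
$$\mu^*U_t^++\tfrac\gamma2r(U_t^+)\le U_{t-1}^+\qquad\text{at every history}, \tag{14}$$
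$$\mu^*U_t^--\tfrac\gamma2r(U_t^-)\ge U_{t-1}^-\qquad\text{wherever }a_{t-1}=0. \tag{15}$$

As functions of the last return, $U_t^\pm$ are within $M=1+2\gamma K^2$ of a constant. Take $\lambda=c'\sqrt{k/\kappa}/K$ with $c'$ a small universal constant. Since $K\ge\sqrt\ell$ and $k\ge\kappa\ell$, Lemma 8(c) applies to $\pm\lambda$. Its coefficient $C\lambda^2\kappa/k$ is at most $\lambda\gamma/2$. Therefore (14) and (15) give
$$\mathbb Ee^{\lambda(\zeta_tU_t^+-U_{t-1}^+)}\le e^{C/T},\qquad\mathbb Ee^{\lambda(U_{t-1}^--\zeta_tU_t^-)}\le e^{C/T}, \tag{16}$$
the second wherever $a_{t-1}=0$.

Let $e_t$ be the supremum over histories of $\mathbb Ee^{\lambda(\hat V_t-U_t^+)}$, so that $e_T\le1$. Since $g_{t-1}\le U_{t-1}^+$, Jensen's inequality gives
$$e^{\lambda(\hat V_{t-1}-U_{t-1}^+)}\le1+e^{\lambda(\zeta_tU_t^+-U_{t-1}^+)}\;\zeta_t\bigl(e^{\lambda(\hat V_t-U_t^+)}\bigr).$$
The function $\hat V_t$ depends only on later batches, so it is independent of $\zeta_t$. Conditioning on $\zeta_t$ and using (16), we get $e_{t-1}\le1+e^{C/T}e_t$. Thus $e_t\le CT$.

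The same recursion holds for $U_t^--\hat V_t$. Where $a_{t-1}>0$, we have $U_{t-1}^-\le g_{t-1}\le\hat V_{t-1}$. Elsewhere we use $\hat V_{t-1}\ge\zeta_t\hat V_t$ and the second bound in (16).

By Markov's inequality, with probability at least $1-(2nT)^{-3}$,
$$|\hat V_t-V_t|\le2\gamma K^2+C\ell/\lambda\le C\ell(\ell^2+v)\sqrt{\kappa T/n}.$$
Multiplying by $4b$ gives (13).

**Step 2: a short record.** Apply Lemma 8(a), and apply Lemma 8(b) to $\Lambda(\eta)$ and to $\chi-\xi$. With probability at least $1-3e^{-5\ell}\ge1-(2nT)^{-3}$, all three conclusions hold. Since $\zeta\xi=\mu^*\xi=0$, they give
$$|\zeta\Lambda(\eta)-\nu\Lambda|\le C\sqrt{\ell/n},\qquad|\zeta\eta|\le Cb\sqrt{\ell/n}.$$

Let $\nu'$ be the law under $\zeta$ of $\eta-\zeta\eta=(\chi-\zeta\chi)/(4b)$. It is a mean-zero law on the unit ball. Both $\nu$ and $\nu'$ have covariance at least $cI/\kappa$. Since $\Lambda$ is Lipschitz, $\Delta(\nu,\nu')\le C\sqrt{\ell/n}$.

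Removing the drift $\zeta\eta$ changes each value by at most $T|\zeta\eta|$. By Theorem 4,
$$|\hat V_t-V_t|\le C\ell^2\bigl(1+\sqrt{\kappa T\ell/n}\bigr)+Cv\sqrt{T\ell/n}.$$
For a short record, $n\le C\kappa T\ell$, so the term 1 can be absorbed. Multiplying by $4b$ again gives (13).

**Step 3: the price and the policy.** We return to the original units. The pricing claim is (13) at $t=0$. For the policy, optional stopping gives
$$V_0-\mathbb E^*g_{\hat\tau}=\mathbb E^*\Bigl[\sum_{t<\hat\tau}a_t+V_{\hat\tau}-g_{\hat\tau}\Bigr].$$
Comparison with frozen prices shows that $|\hat V_t-V_t|$ and $|\hat Q_t-Q_t|$ never exceed $4bT$. Call a date *bad* if $|\hat V_t-V_t|>\varepsilon$ at the realized history.

If $t<\hat\tau$ and $a_t>0$, then $V_t=g_t<\hat V_t-\varepsilon$. So $t$ is bad, and $a_t\le\hat Q_t-Q_t\le4bT$. At $\hat\tau$, the difference $V_{\hat\tau}-g_{\hat\tau}$ is at most $2\varepsilon$, plus $4bT$ if the date is bad.

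The future returns are independent of the record, so (13) applies to the realized history. The expected loss is therefore at most
$$2\varepsilon+4bT(T+1)(2nT)^{-3}\le3\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 2

Suppose that two admissible laws produce records at total variation distance at most $1/2$. Suppose also that, for a 1-Lipschitz function $\phi$, the relevant expectations of $\phi(x_T)$ differ by $D>0$. Put $g_T=\phi(x_T)$, and let $g_0$ be the midpoint of the two expectations. Let the intermediate payoffs be a constant below every attainable value of $g_T$.

The wrong decision at date 0 loses at least $D/2$, and the two prices differ by $D/2$. The sum of the two expected losses is thus at least $(D/2)(1-1/2)$, and the same is true of the pricing errors. So each quantity is at least $D/8$ under one of the laws. It remains to choose the laws. Write $\chi_\pm=\log(1\pm b)$, and note that $\chi_+-\chi_-\ge2b$.

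**(a)** Let $\xi$ equal $b$ and $-b$ with probability $p/2$ each, and $0$ otherwise. Take $p=1/2$ and $p=1/2+1/(4\sqrt n)$. Assumption 1 holds with $\kappa=2$, and $\mu^*=\mu$. The records have relative entropy at most $1/4$, so Pinsker's inequality gives the required total variation bound. We have
$$\frac d{dp}\,\mathbb E\phi(x_T)=T\,\mathbb E\Bigl[\tfrac12\phi(x_{T-1}+\chi_+)+\tfrac12\phi(x_{T-1}+\chi_-)-\phi(x_{T-1})\Bigr].$$

If $v\ge1/128$, take $\phi(x)=-x$. The derivative is then $-\frac T2\log(1-b^2)\ge v^2/2$.

If $v<1/128$, take $\phi(x)=x^2/(16v)$ for $|x|\le8v$, and $\phi(x)=|x|-4v$ otherwise. Since $\mathbb E|x_{T-1}|\le3v$, we have $|x_{T-1}|\le6v$ with probability at least $1/2$. Also $|\chi_\pm|\le2v$, $\chi_-^2\ge b^2$ and $|\chi_++\chi_-|\le2b^2$. By convexity, the derivative is at least
$$T\Bigl(\frac{b^2}{64v}-b^2\Bigr)\ge\frac v{128}.$$
In both cases $D\ge c\,v(1+v)/\sqrt n$.

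**(b)** Let $\xi=b$ with probability $1/2+s$, and $\xi=-b$ otherwise. Take $s=0$ and $s=1/(64\sqrt{\max(n,T)})$. Assumption 1 holds with $\kappa=2$, and the relative entropy of the records is at most $4ns^2\le1/4$. For $\phi(x)=x$, the real-world expectations differ by
$$D=Ts(\chi_+-\chi_-)\ge\frac v{32}\min\{1,\sqrt{T/n}\}.\qquad∎$$
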